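# Adversarial Multi-Armed Bandits with Few Batches and in the Shuffle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm for the adversarial multi-armed bandit (MAB) problem that receives feedback only $B$ times and has regret $O\big(\sqrt{kT}+\frac TB\log k\big)$, where $k$ is the number of arms and $T$ is the horizon. We prove that this is optimal. The best previous bound, $\tilde O(\sqrt{kT}+T/\sqrt B)$, cannot be improved with predetermined batch lengths, so ours are random. We also give an $(\varepsilon,\delta)$-differentially private algorithm in the shuffle model with regret $\tilde O\big(\sqrt{kT}+(kT\bar\sigma^2)^{1/3}+k\bar\sigma\big)$, where $\bar\sigma=\varepsilon^{-1-o(1)}$. For small $\delta$, the same expression with $\bar\sigma=1/\varepsilon$ is a lower bound. All bounds are capped at $T$ and concern expected regret against an oblivious adversary.

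## 1 Introduction

The *adversarial multi-armed bandit* problem [4] models repeated decisions in an environment that obeys no statistical assumption. Loss vectors $\ell_1,\dots,\ell_T\in[0,1]^k$ are fixed in advance. In round $t$ the learner pulls an arm $A_t\in[k]$ and suffers $\ell_t(A_t)$, the only entry of $\ell_t$ that it can observe. Its regret is
$$R(T)=\mathbb E\sum_{t=1}^T\ell_t(A_t)-\min_{a\in[k]}\sum_{t=1}^T\ell_t(a).$$
We assume $T\ge k\ge2$ throughout. With immediate feedback, the optimal regret is $\Theta(\sqrt{kT})$.

Feedback often comes in *batches*. Consider a recommendation service that reads its logs only $B$ times. Privacy is a second reason for batching. In the *shuffle model* of differential privacy (DP) [8, 12], the randomized reports of a batch of users are mixed before the server sees them. Here short batches accumulate noise, and long batches leave the server with stale information.

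For stochastic losses neither restriction costs much. Logarithmically many batches suffice [13, 14, 17], and shuffle privacy adds only $\tilde O(k/\varepsilon)$ to the regret [20]. For adversarial losses, Esfandiari, Karbasi, Mehrabian and Mirrokni [13] showed that the optimal regret with $B$ *predetermined* batches is $\tilde\Theta(\sqrt{kT}+T/\sqrt B)$. For a learner that chooses its batch lengths during the run, their lower bound is only $\Omega(T/B)$. Thus, even for two arms, the number of batches needed for optimal regret was only known to lie between $\sqrt T$ and $T$. This leads us to ask: "Can batching and shuffle privacy have an additive price when the losses are adversarial?"

**Table 1.** Regret bounds for adversarial MAB, all capped at $T$.

| Model | Regret |
|---|---|
| $B$ predetermined batches [13] | $\tilde\Theta(\sqrt{kT}+T/\sqrt B)$ |
| $B$ batches chosen by the learner [13] | $\tilde O(\sqrt{kT}+T/\sqrt B)$ and $\Omega(\sqrt{kT}+T/B)$ |
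| **$B$ batches chosen by the learner (ours)** | $\Theta(\sqrt{kT}+\frac TB\log k)$ |
| Local DP [1] | $\tilde O(\sqrt{kT}/\varepsilon)$ |
| Centralized DP [3] | $\tilde O(\sqrt{kT/\varepsilon})$ |
| **Shuffle DP, upper bound (ours)** | $\tilde O(\sqrt{kT}+(kT)^{1/3}\varepsilon^{-2/3-o(1)}+k\varepsilon^{-1-o(1)})$ |
| **Shuffle DP, lower bound (ours)** | $\Omega(\sqrt{kT}+(kT)^{1/3}\varepsilon^{-2/3}+k\varepsilon^{-1})$ |

### 1.1 Our contributions

We determine the minimax regret with $B$ batches up to a constant factor, for all $k$, $T$ and $B$ (Theorems 3.2 and 4.1). This closes the gap left in [13]. In particular, $O(\sqrt{T/k}\log k)$ batches suffice for regret $O(\sqrt{kT})$, whereas a predetermined schedule needs $\tilde\Omega(T/k)$.

We then determine the minimax regret in the shuffle model, up to logarithmic factors and a factor $\varepsilon^{-o(1)}$ in the privacy terms (Theorems 3.3 and 4.2). The leading term does not depend on $\varepsilon$. By comparison, the best published bound that we know is $\tilde O(\sqrt{kT/\varepsilon})$ [3, 5], and it is stated for a trusted server.

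Both algorithms rest on one observation. A learner that updates once per epoch pays for the variance, across arms, of the epoch's total losses. This variance is large only if losses within the epoch are positively correlated. By ending batches at times that the adversary cannot anticipate, the learner can bet on this correlation and win the payment back.

### 1.2 Related work

Batching is a form of delay. With a fixed delay $d$, the optimal regret is $\Theta(\sqrt{kT}+\sqrt{dT\log k})$ [7, 22]. Our result shows that random delays of the same average length can be much cheaper. A switching budget [2] is a different restriction, since it limits changes of arm and leaves the feedback intact.

Tenenbaum, Kaplan, Mansour and Stemmer [20] introduced shuffle-model MAB for stochastic rewards. We use their summation protocol and, as they do, exploit the fact that its noise has the same scale for every batch size. Shuffle-private contextual bandits with stochastic rewards were studied in [9, 21]. The latter paper also shows that continual counting with one shuffler has error $\tilde\Theta(T^{1/3})$. The same tension between long and short batches drives Theorem 4.2.

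Our two regularizers come from Zimmert and Seldin [22] and from Bubeck, Cohen and Li [6]. Predicting an arbitrary sequence at a random scale appears in [10, 18], and betting on a saturating function of recent outcomes appears in [15]. Our private loss estimator uses randomized telescoping, as in Rhee and Glynn [19].

## 2 Background and preliminaries

### 2.1 Shuffle-model privacy

Two distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$. In a one-round shuffle protocol, each user encodes its input as a random collection of messages, and the server receives all messages in uniformly random order. The protocol is *$(\varepsilon,\delta)$-shuffle differentially private (SDP)* if changing one input gives $(\varepsilon,\delta)$-close distributions of what the server receives.

Fix $\varepsilon,\delta\in(0,1)$, and let $\sigma=\sqrt{96\ln(2/\delta)}/\varepsilon>8$.

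**Lemma 2.1** ([20, Appendix A]). *For every $n$ there is an $(\varepsilon,\delta)$-SDP protocol $M_{sum}$ for $n$ bits that outputs their sum plus $W-\mathbb EW$. Here $W$ is binomial and independent of the bits, its law depends only on $n$ and $\sigma$, and its variance is at most $\sigma^2/2$.*

A user with an input $z\in[0,1]$ first replaces it by a Bernoulli$(z)$ bit, which preserves privacy. Disjoint groups of users can run $M_{sum}$ in the same shuffle by tagging their messages with the group's name. This is still $(\varepsilon,\delta)$-SDP, because each input affects only one group. The sum of an empty group is zero.

### 2.2 Batched and shuffle-model MAB

**Model and objective.** The server repeats the following steps until round $T$, with the aim of minimizing $R(T)$.

1. Using its random bits and all earlier feedback, it chooses a length $n$ and an arm for each of the next $n$ rounds.
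2. These arms are pulled.
3. The server receives the feedback of this batch.

In the *$B$-batch model*, the feedback is the list of incurred losses, and every run has at most $B$ batches.

**Privacy.** In the *shuffle model*, each round belongs to a new user, whose private input is $\ell_t(A_t)$. In step 1 the server also chooses an $(\varepsilon,\delta)$-SDP protocol for the batch, and the feedback is the shuffled messages. The number of batches is unrestricted. This is the model of [20], except that the losses are adversarial and users in a batch may receive different arms. Each user appears in one batch, so the server's entire view is $(\varepsilon,\delta)$-DP.

### 2.3 Concentration bounds and mirror descent

We use Bernstein's inequality in the following form. Suppose that independent centered variables are bounded by $b$ in absolute value and have total variance at most $\nu$. Then their sum exceeds $\sqrt{2\nu\iota}+\frac23b\iota$ in absolute value with probability at most $2e^{-\iota}$.

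Let $\psi:(0,\infty)\to\mathbb R$ have a positive, nonincreasing second derivative, with $\psi'(0^+)=-\infty$, and define $\psi(0)$ as a limit. Let $\Psi(p)=\sum_a\psi(p_a)$, and let $D$ be its Bregman divergence. The *mirror step* from a distribution $p$ with a vector $v$ is
$$p^+=\arg\min_q\ \langle v,q\rangle+D(q,p),$$
where $q$ ranges over distributions on $[k]$. Adding a constant to all coordinates of $v$ does not change $p^+$. Call $v$ *admissible* if $v_a\ge\psi'(p_a)-\psi'(2p_a)$ for all $a$.

**Lemma 2.2.** *If $v$ is admissible, then every distribution $u$ with $\Psi(u)<\infty$ satisfies*
$$\langle v,p-u\rangle\le D(u,p)-D(u,p^+)+\sum_a\frac{v_a^2}{2\psi''(2p_a)}.$$

*Proof.* Optimality of $p^+$ gives $\langle v,p^+-u\rangle\le D(u,p)-D(u,p^+)-D(p^+,p)$. It remains to bound $\langle v,p-p^+\rangle-D(p^+,p)$. Its $a$-th summand is a concave function of $y=p_a^+$. By admissibility, its derivative at $y=2p_a$ is nonpositive, so it suffices to consider $y\le2p_a$. There the summand is at most
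$$v_a(p_a-y)-\tfrac12\psi''(2p_a)(y-p_a)^2\le\frac{v_a^2}{2\psi''(2p_a)}.\qquad∎$$

## 3 Adversarial MAB with random batches

Our algorithms share a framework. It divides time into $\lfloor T/m\rfloor$ *epochs* of $m$ rounds, and plays any remaining rounds arbitrarily in one batch. It maintains a distribution $p$, initially uniform. Number the rounds of the current epoch $1,\dots,m$, and define
$$g_t(a)=\ell_t(a)-\langle p,\ell_t\rangle,\qquad G_a=\sum_{t=1}^mg_t(a),\qquad V_1=\sum_ap_a|G_a|,\qquad V_2=\sum_ap_aG_a^2.$$
A fair coin selects the type of each epoch.

- A **learning epoch** is one batch in which every pulled arm has marginal law $p$. It ends with a mirror step using an admissible estimate $v$ of $G$.
- A **betting epoch** leaves $p$ unchanged. It begins by drawing one arm $a\sim p$. Each round $t$ has a *stake* $x_t\in[-1,1]$, which may depend on earlier batches. The server draws a sign $\zeta_t$ with $\Pr(\zeta_t=1)=(1-x_t)/2$. It pulls $a$ if $\zeta_t=1$, and a fresh sample from $p$ otherwise.

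Expectations within an epoch are conditional on the earlier epochs and on the epoch's type. Define the *cost* of a learning epoch and the *profit* of a betting epoch by
$$C=\mathbb E\sum_a\frac{v_a^2}{2\psi''(2p_a)},\qquad\Pi=\mathbb E\sum_{t=1}^mx_tg_t(a).$$
We write $C_e,\Pi_e$ for their values in epoch $e$. Both are determined before that epoch's coin is tossed.

**Lemma 3.1.** *Suppose that $|\mathbb Ev_a-G_a|\le\xi$ for every arm in every learning epoch. Then every distribution $u$ with $\Psi(u)<\infty$ satisfies*
$$\mathbb E\sum_{t=1}^T\ell_t(A_t)-\sum_{t=1}^T\langle u,\ell_t\rangle\le m+2\big(\Psi(u)-\Psi(\mathbf 1/k)\big)+\sum_e\mathbb E\Big[C_e-\frac{\Pi_e}4+2\xi\Big].$$

*Proof.* Given $a$ and $x_t$, a betting round has expected loss $\langle p,\ell_t\rangle+\frac{1-x_t}2g_t(a)$. We have $\sum_ap_ag_t(a)=0$, and each type has probability $1/2$. Hence the expected loss of epoch $e$ exceeds that of $u$ by $\langle G^e,p^e-u\rangle-\Pi_e/4$.

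Summing Lemma 2.2 over the learning epochs and taking expectations gives
$$\frac12\sum_e\mathbb E\big[\langle G^e,p^e-u\rangle-2\xi\big]\le D(u,\mathbf 1/k)+\frac12\sum_e\mathbb EC_e.$$
Finally, $D(u,\mathbf 1/k)=\Psi(u)-\Psi(\mathbf 1/k)$, and the remaining rounds contribute at most $m$. ∎

### 3.1 RC-MD: Random Cut Mirror Descent

The cost of a learning epoch contains a multiple of $V_2$, which can be as large as $m^2$. This term is the source of the rate $T/\sqrt B$. A stake proportional to the running sum of $g_t(a)$ would cancel it, because
$$\sum_{s<t}g_s(a)g_t(a)=\frac12\Big(G_a^2-\sum_tg_t(a)^2\Big)\ge\frac{G_a^2-m}2.\tag{1}$$
The running sum is unavailable inside a batch. However, the profit is linear in the stakes, so the right stakes are needed only *in expectation*. One random cut provides them.

#### 3.1.1 Algorithm outline

> **Algorithm 1 (RC-MD).** Run the framework with
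> $$m=\big\lceil\max\{3T/B,\sqrt T\}\big\rceil,\qquad\psi(x)=32m\,x\ln x-2\sqrt{Tx}.$$
>
> **Learning epoch.** Pull $m$ independent samples from $p$. Take a mirror step with the vector $\hat L_a=\sum_t\ell_t(a)\mathbf 1\{A_t=a\}/p_a$.
>
> **Betting epoch.** Draw $\tau$ uniformly from $[m]$. Play rounds $1,\dots,\tau$ as one batch with stake zero. Play the remaining rounds as a second batch with stakes
> $$x_t=\sum_{s=1}^\tau\frac{t-\tau}{(t-s)(t-s+1)}\,\zeta_s\ell_s(A_s).$$

#### 3.1.2 Analysis

**Theorem 3.2.** *RC-MD uses at most $B$ batches and has regret $O\big(\sqrt{kT}+\frac TB\log k\big)$.*

*Proof.* There are at most $2\lfloor B/3\rfloor+1\le B$ batches. The stakes are valid, since
$$|x_t|\le(t-\tau)\sum_{j\ge t-\tau}\frac1{j(j+1)}=1.$$

We first compute the profit. A round with stake zero satisfies $\mathbb E[\zeta_s\ell_s(A_s)\mid a,\tau]=g_s(a)/2$. Therefore
$$\mathbb E[x_t\mid a]=\frac1m\sum_{s<t}\frac{g_s(a)}2\sum_{\tau=s}^{t-1}\frac{t-\tau}{(t-s)(t-s+1)}=\frac1{4m}\sum_{s<t}g_s(a),$$
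where the last step holds because the inner sum equals $1/2$. The losses do not depend on $\tau$, so (1) gives $\Pi\ge(V_2-m)/(8m)$.

Next we bound the cost. We may analyze the mirror step with the shifted vector $v_a=\hat L_a-\sum_t\langle p,\ell_t\rangle$. It is admissible, because $v_a\ge-m$ and $\psi'(2x)-\psi'(x)\ge32m\ln2$. It satisfies $\mathbb Ev_a=G_a$ and $\mathbb Ev_a^2\le G_a^2+m/p_a$. The two terms of $\psi$ give
$$\frac1{2\psi''(2p_a)}\le\min\Big\{\frac{p_a}{32m},\frac{3p_a^{3/2}}{\sqrt T}\Big\}.$$
Apply the first bound to $G_a^2$ and the second to $m/p_a$. Since $\sum_a\sqrt{p_a}\le\sqrt k$, we get
$$C\le\frac{V_2}{32m}+3m\sqrt{k/T},\qquad\text{and so}\qquad C-\frac\Pi4\le3m\sqrt{k/T}+\frac1{32}.$$

Let $u$ be the point mass on a best arm. Then $\Psi(u)-\Psi(\mathbf 1/k)\le32m\ln k+2\sqrt{kT}$, and Lemma 3.1 yields
$$R(T)\le m+64m\ln k+7\sqrt{kT}+\frac T{32m}.$$
The theorem follows from the choice of $m$ and from $\ln k\le\sqrt k$. ∎

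### 3.2 SDP-MD: Shuffle Differentially Private Mirror Descent

Two obstacles prevent us from simply adding noise to RC-MD. First, the stakes just after the cut put constant weight on individual losses, which a private report cannot reveal. We therefore place many small bets, using batches of a randomly chosen length. Their noise never enters $p$, so it does not accumulate.

Second, a learning epoch must decide how many arms to sample. Using few arms keeps the privacy noise small. Using many arms keeps the sampling variance small when $|G_a|$ is large. We combine all choices in one unbiased estimator. Its cost includes a multiple of $V_1$, which we cancel with a second kind of bet.

#### 3.2.1 Algorithm outline

**Parameters.** Let
$$J=4+\big\lceil\sqrt{2\log_2\sigma}\big\rceil,\qquad r=2^J,\qquad\bar\sigma=r^2\sigma,\qquad\Gamma=\sqrt{kT}+(kT\bar\sigma^2)^{1/3}+k\bar\sigma.$$
Thus $\bar\sigma=\sigma\cdot2^{O(\sqrt{\log\sigma})}$. Also $r^J\ge\bar\sigma^2$, because $J(J-4)\ge2\log_2\sigma$.

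If $k\bar\sigma>T$, the algorithm plays arbitrarily and collects no messages. Assume from now on that $k\bar\sigma\le T$. Let $m$ be the largest power of two not exceeding $\min\{\bar\sigma^2,(kT\bar\sigma^2)^{1/3}\}$. Then
$$2\le m\le\min\{\Gamma,T\},\qquad\max\{\sigma,\sqrt m\}\le\bar\sigma\le\frac\Gamma k,\qquad kT\Big(1+\frac{\bar\sigma^2}m\Big)\le3\Gamma^2,\qquad\Gamma\le3T.\tag{2}$$
Set
$$\iota=12\ln T,\qquad h=\lceil\log_2k\rceil,\qquad w_i=12\iota\big(2^i\sigma+\sqrt{2^im}\big),\qquad\theta=4r^2w_0,$$
$$\alpha=\frac1{1000\iota^2\Gamma},\qquad\eta=\frac\alpha{10^5\iota^4},\qquad\beta=64\alpha,\qquad\lambda=16\alpha k\sigma.$$
Both $h+1$ and $\log_2m$ are at most $\iota$. We write $\operatorname{clip}$ for projection onto $[-1,1]$.

**Measurements.** A *level-$i$ measurement* of an arm $a$ in a batch works as follows. Each round joins it independently with probability $2^{-i-1}$. A round that joins draws a fair sign, and pulls $a$ on a plus and a fresh sample from $p$ on a minus. The two sign groups run $M_{sum}$ on their losses, with outputs $Y_+$ and $Y_-$. The result is
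$$X=2^{i+2}(Y_+-Y_-).$$
Several measurements can share a batch if their joining probabilities sum to at most one. Each round then joins at most one of them. Rounds that join none send no messages.

**Bets.** The procedure $\mathrm{Follow}(n,n',\phi)$ splits a betting epoch into *runs* of $n'$ rounds, and each run into batches of $n$ rounds. In every batch it takes a level-0 measurement of $a$, whose rounds have stake zero. The other rounds have stake $\phi(\hat S)$, where $\hat S$ is the sum of the measurements from earlier batches of the same run.

> **Algorithm 2 (SDP-MD).** Run the framework with $\psi(x)=\frac1\eta\big(x\ln x-\frac1k\ln x\big)$. Let $f_0(y)=y$, let $f_i(y)=y\,\mathbf 1\{|y|>2w_i\}$ for $1\le i\le h$, and let $f_{h+1}=0$.
>
> **Learning epoch.**
>
> 1. Draw $i$ uniformly from $\{0,\dots,h\}$. Let $s=2^i$, and draw $b_1,\dots,b_s$ independently from $p$.
> 2. In one batch, take a level-$i$ measurement $X_q$ and a level-$(i+1)$ measurement $X'_q$ of each $b_q$. The joining probabilities sum to $3/4$. The other rounds pull fresh samples from $p$.
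> 3. Set $Z_q=f_i(X_q)-f_{i+1}(X'_q)$ and $\tilde v_a=\frac{h+1}{sp_a}\sum_{q:\,b_q=a}Z_q$.
> 4. If $|\tilde v_a|\le\frac1{2\eta}\big(1+\frac1{kp_a}\big)$ for all $a$, take the mirror step with $v=\tilde v$. Otherwise use $v=0$.
>
> **Betting epoch.** Choose one of the following with equal probability.
>
> - *Quadratic bet.* Draw $j$ uniformly from $\{0,\dots,\log_2m-1\}$. Run $\mathrm{Follow}(2^j,2^{j+1},\phi)$ with $\phi(y)=\operatorname{clip}(\beta y\log_2m)$.
> - *Linear bet.* Draw $j$ uniformly from $\{0,\dots,J-1\}$. Run $\mathrm{Follow}(n_j,n_{j+1},\phi)$ with $n_j=\min\{r^j,m\}$ and $\phi(y)=\lambda J3^{J-1-j}\operatorname{clip}(y/\theta)$.

The stakes of the linear bet are valid, since $J3^{J-1}\le4^J=r^2$ and $\lambda r^2=16\alpha k\bar\sigma\le1$. The vector $v$ is admissible, since $\psi'(2x)-\psi'(x)=\frac1\eta\big(\ln2+\frac1{2kx}\big)$.

#### 3.2.2 Analysis

**Theorem 3.3.** *SDP-MD is $(\varepsilon,\delta)$-SDP and has regret*
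$$O\Big(\big(\sqrt{kT}+(kT\bar\sigma^2)^{1/3}+k\bar\sigma\big)\log^7T\Big).$$

Privacy holds because every batch only runs $M_{sum}$ on disjoint groups, which are chosen before its losses are incurred. For the regret, we bound the measurement errors, then the cost, and then the profit.

**Lemma 3.4.** *Let $X$ be a level-$i$ measurement of $a$ in a batch $I$, where $i\le h+1$. Then $\mathbb EX=\sum_{t\in I}g_t(a)$, $\mathbb EX^2=O(T^2)$, and $\Pr(|X-\mathbb EX|>w_i)\le4T^{-12}$.*

*Proof.* Let $s=2^i\le4k$. Apart from the privacy noise, $X$ is a sum of independent terms, one for each round. The term of round $t$ has mean $g_t(a)$, variance at most $8s$, and deviation at most $5s$.

Given the groups, the privacy noise is a sum of independent centered terms. They are bounded by $4s$ and have total variance at most $16s^2\sigma^2$. Hence $\mathbb EX^2\le m^2+8sm+16s^2\sigma^2=O(T^2)$. By two applications of Bernstein's inequality, with probability at least $1-4e^{-\iota}$,
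$$|X-\mathbb EX|\le4\sqrt{sm\iota}+s\sigma\sqrt{32\iota}+6s\iota\le w_i.\qquad∎$$

Call an epoch *clean* if all its measurements obey these error bounds. In a learning epoch we also require that $N_a=|\{q:b_q=a\}|$ is at most $2sp_a+2\iota$ for every $a$. Let $\mathcal B$ be the event that the epoch is not clean.

An epoch has at most $4T$ measurements, and a binomial variable with mean $\mu$ exceeds $2\mu+\iota$ with probability at most $e^{-\iota}$. Thus $\Pr(\mathcal B)=O(T^{-11})$. By Cauchy–Schwarz, every measurement satisfies
$$\mathbb E\big[|X|\mathbf 1_{\mathcal B}\big]=O(T^{-4}).\tag{3}$$
Both bounds also hold conditionally on $i$ and any one $b_q$ in a learning epoch. In a betting epoch they hold conditionally on $a$, the kind of bet, and $j$.

**Lemma 3.5.** *A learning epoch satisfies $|\mathbb Ev_a-G_a|=O(1/T)$ for all $a$, and*
$$C\le\alpha\big(k(\sigma^2+m)+k\sigma V_1+V_2\big)+O(1/T).$$

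*Proof.* Let $\mu_i(a)=\mathbb Ef_i(X)$, where $X$ is a level-$i$ measurement of $a$ over the epoch. Then
$$\mathbb E\tilde v_a=\sum_{i=0}^h\big(\mu_i(a)-\mu_{i+1}(a)\big)=\mu_0(a)=G_a.$$

Suppose that $|X-G_a|\le w_i$ and $i\le h$. Then $|f_i(X)-G_a|\le3w_i$. If also $i\ge1$, then $f_i(X)=0$ whenever $|G_a|\le w_i$, and in all cases $|f_i(X)|\le2|G_a|$. Since $w_i\le w_{i+1}\le2w_i$, in a clean epoch every $q$ with $b_q=a$ has $|Z_q|\le z_{i,a}$, where
$$z_{0,a}=9w_0,\qquad z_{i,a}=9w_i\mathbf 1\{|G_a|>w_i\}\quad(0<i<h),\qquad z_{h,a}=2|G_a|.$$

By (2), $z_{i,a}\le216\iota s\Gamma/k$ in all three cases. Since $s\le2k$, a clean epoch satisfies
$$|\tilde v_a|\le\iota\Big(2+\frac{2\iota}{sp_a}\Big)z_{i,a}\le432\iota^3\Gamma\Big(1+\frac1{kp_a}\Big),$$
so it passes the test in step 4. Consequently,
$$|\mathbb Ev_a-G_a|\le\mathbb E\big[|\tilde v_a|\mathbf 1_{\mathcal B}\big]\le(h+1)\max_i\mathbb E\big[|Z_1|\mathbf 1_{\mathcal B}\mid i,\ b_1=a\big]=O(1/T),$$
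where the second step uses the symmetry of $b_1,\dots,b_s$, and the last uses (3).

For the cost, note that
$$\frac1{2\psi''(2p_a)}=\frac{2\eta kp_a^2}{1+2kp_a}.$$
Step 4 ensures that $\sum_av_a^2/(2\psi''(2p_a))\le1/\eta$ always. The event $\mathcal B$ therefore contributes $O(1/T)$ to $C$. Given $i$, we have $\mathbb EN_a^2\le sp_a(1+2kp_a)$, so clean epochs contribute at most
$$2\eta\iota^2k\sum_ap_a\frac{z_{i,a}^2}s.\tag{4}$$

If $i=h$, then $s\ge k$, and (4) is at most $8\eta\iota^2V_2\le\alpha V_2$. If $i<h$, then $z_{i,a}\ne0$ implies $s\sigma\le\sigma+|G_a|$. Together with $w_i^2/s\le288\iota^2(s\sigma^2+m)$, this gives
$$\frac{z_{i,a}^2}s\le81\cdot288\,\iota^2\big(\sigma^2+\sigma|G_a|+m\big).$$
In this case (4) is at most $\alpha k(\sigma^2+\sigma V_1+m)$. Averaging over $i$ completes the proof. ∎

**Lemma 3.6.** *A betting epoch satisfies*
$$\Pi/4\ge2\alpha(V_2-m)+\alpha k\sigma(V_1-\theta)-O(1/T).$$

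*Proof.* Fix $a$, and write $g(I)=\sum_{t\in I}g_t(a)$. Each round stays out of its batch's measurement with probability $1/2$, independently of $\hat S$. Thus a batch $I$ earns $\frac12\mathbb E[\phi(\hat S)]\,g(I)$ in expectation.

*The quadratic bet.* In a clean epoch, $|\hat S|\le m+w_0\le13\iota\Gamma$. Hence $|\beta\hat S\log_2m|\le1$, and clipping has no effect. By (3), removing the clipping altogether changes the expected profit by $O(1/T)$. Every pair of rounds lies in opposite halves of exactly one dyadic interval of the epoch. Averaging over $j$, the expected profit is therefore
$$\frac\beta2\sum_{s<t}g_s(a)g_t(a)\pm O(1/T)\ge\frac\beta4(G_a^2-m)-O(1/T),\tag{5}$$
where the inequality is (1).

*The linear bet.* Let $\Phi$ be the Huber function, equal to $y^2/(2\theta)$ for $|y|\le\theta$ and to $|y|-\theta/2$ otherwise. Then $\Phi'(y)=\operatorname{clip}(y/\theta)$, and
$$\Phi(y+z)-\Phi(y)-\Phi'(y)z\le\int_0^{|z|}\min\{x/\theta,2\}\,dx\le2\Phi(z).$$
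Consider a run $I$ with batches $I_1,I_2,\dots$, of which there are at most $r$. Let $S_q=\sum_{q'<q}g(I_{q'})$, and let $\hat S_q$ be its estimate. Telescoping gives
$$\Phi(g(I))\le\sum_q\Phi'(S_q)g(I_q)+2\sum_q\Phi(g(I_q)).\tag{6}$$

We now replace $\Phi'(S_q)$ by $\mathbb E\Phi'(\hat S_q)$. In a clean epoch, $|\hat S_q-S_q|\le rw_0=\theta/(4r)$. There are two cases.

- Suppose that $|S_q|\le\theta/2$ for all $q$. Then $\Phi'(\hat S_q)=\hat S_q/\theta$ in a clean epoch. Unbiasedness and (3) give $\mathbb E\Phi'(\hat S_q)=\Phi'(S_q)\pm O(T^{-3})$.
- Otherwise $Q=\sum_q|g(I_q)|>\theta/2$. Since $\Phi'$ is bounded and $(1/\theta)$-Lipschitz, the replacement changes the first sum in (6) by at most $Q/(4r)+O(|I|T^{-3})$. The function $\Phi$ is convex and $\Phi(y)/y$ is nondecreasing for $y>0$, so $\sum_q\Phi(g(I_q))\ge r\Phi(Q/r)\ge Q/(4r)$.

In both cases,
$$\Phi(g(I))\le\sum_q\mathbb E[\Phi'(\hat S_q)]\,g(I_q)+3\sum_q\Phi(g(I_q))+O(|I|T^{-3}).\tag{7}$$

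Let $F_j$ be the sum of $\Phi(g(I))$ over the partition of the epoch into intervals of length $n_j$. Let $H_j$ be the first sum in (7), added over all runs when level $j$ is chosen. Then $F_{j+1}\le H_j+3F_j+O(T^{-2})$.

Since $n_J=m$, we have $F_J=\Phi(G_a)\ge|G_a|-\theta/2$. Also $3^JF_0\le r^2m/(2\theta)\le\sqrt m\le\theta/2$. Unrolling the recursion and using $\lambda3^J\le1$, the expected profit is
$$\frac\lambda2\sum_{j<J}3^{J-1-j}H_j\ge\frac\lambda2\big(F_J-3^JF_0\big)-O(1/T)\ge\frac\lambda2\big(|G_a|-\theta\big)-O(1/T).\tag{8}$$
Average (5) and (8) over the kind of bet and over $a\sim p$, and substitute the values of $\beta$ and $\lambda$. ∎

*Proof of Theorem 3.3.* If $k\bar\sigma>T$, the regret is at most $T\le\Gamma$. Otherwise Lemmas 3.5 and 3.6 give
$$C-\frac\Pi4\le\alpha\big(k(\sigma^2+m)+2m+k\sigma\theta\big)+O(1/T)=O\big(\alpha\iota k(\bar\sigma^2+m)+1/T\big),$$
where the last step uses $\sigma\theta=48\iota\bar\sigma(\sigma+\sqrt m)$. By (2), the sum over all epochs is $O(\alpha\iota\Gamma^2+1)=O(\Gamma)$.

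Let $a^*$ be a best arm, and let $u=(1-\frac1T)e_{a^*}+\frac1{kT}\mathbf 1$. The total loss of $u$ exceeds that of $a^*$ by at most one. Moreover,
$$\Psi(u)-\Psi(\mathbf 1/k)\le\frac{\ln k+\ln T}\eta=O(\iota^7\Gamma).$$
Lemma 3.1 with $\xi=O(1/T)$ finishes the proof. ∎

Since $(kT\bar\sigma^2)^{1/3}\le\sqrt{kT}+\bar\sigma^2$, the price of privacy is additive.

**Corollary 3.7.** *SDP-MD has regret $\tilde O\big(\sqrt{kT}+k\varepsilon^{-1-o(1)}+\varepsilon^{-2-o(1)}\big)$. Here $\tilde O$ hides factors polylogarithmic in $T/\delta$, and $o(1)$ refers to $\varepsilon\to0$.*

For a constant number of arms, the $o(1)$ terms can be removed. Run the algorithm with $\lambda=0$ and $\bar\sigma=\sqrt k\,\sigma$. Since $k\sigma V_1\le k^2\sigma^2+V_2$, the quadratic bet alone gives $C-\Pi/4=O(\alpha k(\bar\sigma^2+m)+1/T)$. Theorem 3.3 therefore also holds with this value of $\bar\sigma$.

## 4 Lower bounds

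Auer et al. [4] proved that every bandit algorithm has worst-case regret $\Omega(\sqrt{kT})$ when $T\ge k$. This applies in both of our models, so we only need to establish the other terms. We use random loss sequences that are drawn before play begins.

### 4.1 The $B$-batch model

The bound $\Omega(T/B)$ is due to [13]. We gain the factor $\log k$ by repeatedly hiding a change inside a batch.

**Theorem 4.1.** *Every algorithm with at most $B$ batches has worst-case regret $\Omega\big(\min\{T,\sqrt{kT}+\frac TB\log k\}\big)$.*

*Proof.* If $B>T/5$, the term $\sqrt{kT}$ dominates. Otherwise let
$$d=\min\{\lfloor\log_2k\rfloor,B\},\qquad N=\lceil4B/d\rceil,\qquad n=\lfloor T/(dN)\rfloor.$$
Since $dN\le5B$, we have $n\ge T/(10B)$. Divide the first $dNn$ rounds into $d$ phases, each consisting of $N$ slots of length $n$.

Initially $2^d$ arms are *alive*. Live arms have loss zero, and all others have loss one. Each phase is independently *quiet* with probability $1/2$. In a phase that is not quiet, a uniformly random half of the live arms dies at the start of a uniformly random slot. Some arm survives to the end, so the regret equals the algorithm's loss.

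Fix the algorithm's random bits. Given the earlier phases, let $c_i$ be the number of batches that would end in phase $i$ if it were quiet. It is quiet with probability $1/2$, so $\sum_i\mathbb Ec_i\le2B$.

In the quiet run, at least $N-c_i$ slots contain no batch end. Suppose that the change occurs at one of these slots. The batch covering it was scheduled before the change could be observed, so each pull in the slot has expected loss at least $1/2$. The expected regret is therefore at least
$$\sum_{i=1}^d\frac12\Big(1-\frac{\mathbb Ec_i}N\Big)\frac n2\ge\frac n4\Big(d-\frac{2B}N\Big)\ge\frac{nd}8\ge\frac{dT}{80B}.\qquad∎$$

### 4.2 The shuffle model

We need two standard facts from Dwork, Rothblum and Vadhan [11].

- If two distributions are $(\kappa,\delta')$-close, each can be changed by at most $\delta'$ in total variation so that they become $(\kappa,0)$-close.
- If two distributions are $(\kappa,0)$-close, their KL divergence is at most $\kappa(e^\kappa-1)$. This is at most $2\kappa^2$ when $\kappa\le1$.

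**Theorem 4.2.** *If $\delta\le1/(20T)$, every $(\varepsilon,\delta)$-SDP algorithm has worst-case regret*
$$\Omega\Big(\min\Big\{T,\ \sqrt{kT}+\frac{(kT)^{1/3}}{\varepsilon^{2/3}}+\frac k\varepsilon\Big\}\Big).$$

*Proof.* Let $R$ be the worst-case regret. Let $P_0$ be the law of the server's view when all losses are independent fair bits. We first show that small regret forces short batches, and then that short batches hide a slightly better arm.

*Batches must be short.* Let $U_t$ be the number of rounds from $t$ to the end of its batch, inclusive. Consider losses that are fair bits before round $t$. From round $t$ on, one fair coin decides whether arm 1 has loss zero and the others have loss one, or the reverse.

The batch containing $t$ is scheduled as under $P_0$, independently of this coin. Hence $R\ge\mathbb E_0U_t/2$. Summing over $t$ gives
$$\mathbb E_0\sum_{\text{batches }I}|I|^2\le4RT.\tag{9}$$

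*One batch reveals little.* Let $P_a$ be the law of the view when the losses of arm $a$ instead have mean $1/2-\Delta$, where
$$\Delta=\min\Big\{\frac12,\ \frac1{200\varepsilon}\max\Big\{\sqrt{\frac k{RT}},\frac kT\Big\}\Big\}.$$
The following comparison is a variant of a lemma of Karwa and Vadhan [16]. Fix the history, a batch with $n$ pulls of $a$, and an event concerning its feedback. Let $f(\mu)$ be the probability of this event when those $n$ losses have mean $\mu$.

The derivative $f'(\mu)$ is a sum of $n$ terms. Each is the difference between the event's probabilities given the two values of one bit. By privacy, each term has absolute value at most $(e^\varepsilon-1)f(\mu)+\delta\le2\varepsilon f(\mu)+\delta$. Thus $\ln\big(f+\frac\delta{2\varepsilon}\big)$ is $2\varepsilon n$-Lipschitz.

Put $\kappa=2\varepsilon\Delta n$. If $\kappa\le1$, then $(e^\kappa-1)\frac\delta{2\varepsilon}\le n\delta$. The feedback distributions under $P_0$ and $P_a$ are then $(\kappa,n\delta)$-close.

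*Combining the batches.* Stop the interaction just before any batch that would make $\sum\kappa^2$ exceed $1/100$. Let $S_a$ be the event that this happens. Modify the feedback distributions of both stopped processes using the first fact above. This changes each process by at most $T\delta$ in total variation.

By the chain rule, the modified processes have KL divergence at most $1/50$. By Pinsker's inequality, the original stopped processes are within total variation distance $1/10+2T\delta\le1/5$. Hence every event $E$ satisfies
$$P_a(E)\ge P_0(E)-P_0(S_a)-\tfrac15.\tag{10}$$

On $S_a$, the unstopped run has both $\sum\kappa^2>1/100$ and $\sum\kappa>1/10$. Markov's inequality and (9) give
$$\frac1k\sum_aP_0(S_a)\le\min\Big\{\frac{1600\varepsilon^2\Delta^2RT}k,\frac{20\varepsilon\Delta T}k\Big\}\le\frac1{10}.$$

Let $E_a$ be the event that $a$ is pulled at most $2T/3$ times. At most one of these events fails in any run, so the average of $P_0(E_a)$ is at least $1/2$. By (10), some arm has $P_a(E_a)\ge1/5$, and therefore $R\ge\Delta T/15$.

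Thus either $R\ge T/30$, or both $R\ge k/(3000\varepsilon)$ and $R^3\ge kT/(3000\varepsilon)^2$ hold. ∎

## 5 Conclusion and future work

Random batch boundaries let a learner recover the loss caused by stale feedback. With one cut per epoch, RC-MD attains the minimax regret $\Theta(\min\{T,\sqrt{kT}+\frac TB\log k\})$ for $B$ batches. With batches at random scales, SDP-MD makes the price of shuffle privacy additive. Theorem 4.2 also separates adversarial from stochastic losses in the shuffle model: when $k^2/\varepsilon\ll T\ll1/(k\varepsilon^4)$, its middle term exceeds both terms of the stochastic bound $\tilde O(\sqrt{kT}+k/\varepsilon)$, ignoring logarithms.

Our shuffle-model bounds differ by logarithmic factors and, for growing $k$, by a factor $2^{O(\sqrt{\log(1/\varepsilon)})}$ in the privacy terms. We do not know whether this last factor is necessary. Our upper bounds also require that the losses do not depend on the batch schedule, and they hold in expectation. High-probability versions, and extensions to linear and convex losses, remain open.
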